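# With Three or More Players, Anyone Can Be Framed in Misère Connect Four on a Large Board

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Misère Connect $k$, players drop pieces into the columns of a $w\times h$ grid, and the first to line up $k$ of their own pieces loses. Steele and Larremore solved the game for two players. We seat $n\ge3$ players and ask which of them can be *framed*, that is, forced to lose by the others acting together. For $k=4$, every player can be framed on all sufficiently large boards. For $k=5$, the same holds if and only if $n$ is odd. More generally, it holds for $4\le k\le 2p-2$ and fails for $k\ge p^2+p-1$, where $p$ is the least prime factor of $n$. When $k\ge n^2+n-1$, $w\ge k$ and $h\ge n$, exactly one player can be framed: the one whose turn would come after the board is full. All strategies are explicit.

## 1. Introduction

A finite game of perfect information between two opponents has a definite outcome under perfect play. A third player spoils this, because someone who cannot win may still decide who does. Theories of multiplayer games therefore either prescribe the players' preferences [4] or ask what one player can guarantee against all the others [5]. The second approach suits a game that ends with a single loser. There the pressing question is whether the rest of the table can decide that the loser will be you.

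Misère Connect $k$ is such a game. Steele and Larremore [6] solved it for two players: when $3\le k\le w$ and $h\ge2$, the winner is the player who would fill the last cell. Their proof rests on a fact about a single row, where either player can avoid three in a line even if the opponent's lines are ignored. On taller boards their strategy offers no such protection. The winner builds long lines too, and survives because the loser completes one first. This raises a question that appears not to have been studied. How long a line can be forced on a given player, and what changes when there are several opponents?

The closest earlier work concerns Avoider–Enforcer games [3]. Ferber, Krivelevich and Naor [2] studied the version played on disjoint boxes, where Avoider tries not to claim a whole box. They found that, with many boxes, the winner is decided by a greatest common divisor condition. We borrow two ideas from that setting: counting the remaining cells modulo the length of a round, and sacrificing many boxes to advance a few. Our game has three further difficulties. Its lines overlap, gravity restricts the moves, and the enforcing players must avoid losing themselves.

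Table 1 summarizes our results. With a third player at the table, nobody is secure in Misère Connect Four on a large board. For longer lines, security depends on the arithmetic of the number of players. We determine the exact threshold for one seat at every table, and for more than half of the seats when $n$ is even. For the other seats our bounds leave a gap.

| Seat | Can be framed when | Safe on every board when |
|---|---|---|
| $n\mid r$ | $4\le k\le w$ and $h\ge n$ | never |
| $n$ even, $r$ odd | $k=4$, large boards | $k\ge5$ |
| any other | $4\le k\le\max(p+2,\,2p-2)$, large boards | $k\ge d^2+d-1$ |

**Table 1.** Results for seat $s$ among $n\ge3$ players. Here $r=wh+1-s$, $p$ is the least prime factor of $n$, and $d$ is the least divisor of $n$ that does not divide $r$. A board is large if both $w$ and $h$ exceed a bound depending only on $n$.

## 2. Rules and Notation

The players sit in seats $1,\dots,n$ and move in cyclic order. A move takes the lowest empty cell of a column. The first player to hold $k$ consecutive cells horizontally, vertically or diagonally loses, and the game stops. If the board fills first, nobody loses.

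One player, in seat $s$, is the *victim*. The others form the *coalition*. Its *members* are numbered $1,\dots,n-1$ in the order in which they follow the victim. The victim is to move exactly when the number of empty cells is congruent to
$$r=wh+1-s \pmod n.$$
The victim *can be framed* if the coalition has a strategy that guarantees he loses.

Under the *relaxed rule*, the members' lines are ignored. The victim is *safe* if he can avoid connecting $k$ under the relaxed rule until the board is full. A safe victim cannot be framed.

Cell $(x,y)$ lies in column $x$ and row $y$, with row $1$ at the bottom. Its *depth* is the number of cells at or above it in its column. Thus the depth of a playable cell is the number of empty cells in its column.

## 3. Who can be framed

The argument has six parts. First, we give the victim a strategy for long lines. Second, we frame the one seat to which that strategy never applies. The next three parts frame an arbitrary seat for short lines: we win a simpler game, embed many copies of it in the board, and then keep the members from losing along the way. The last part treats two special cases.

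### 3.1 Safe seats on every board

The victim would like to declare some cells forbidden and never take them. He is in trouble only if every playable cell is forbidden. He therefore arranges that this can happen only on someone else's turn.

Fix a divisor $d$ of $n$ that does not divide $r$. Split the columns, from the left, into *teams* of $d$ adjacent columns, labeled $0,1,\dots,d-1,0,1,\dots$ in order. Fewer than $d$ columns may be left over. A team with a nonzero label is *active* until one of its columns is full. The *team strategy* is to make any move permitted by two rules:

1. In an active team labeled $a$, never take a cell of depth $\equiv a\pmod d$.
2. In any other column, never take a cell of depth $\equiv0\pmod d$.

**Theorem 1.** *Let $n\ge2$, and let $d$ divide $n$ but not $r$. The victim is safe on every board whenever $k\ge d^2+d-1$.*

*Proof.* Suppose that every playable cell is forbidden. An active team labeled $a$ then has $da\equiv0\pmod d$ empty cells, and every other column has a multiple of $d$ empty cells. Since $d\nmid r$, it is not the victim's turn. So he can always follow the strategy.

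Any $d^2+d-1$ consecutive columns contain a whole team of each label. A diagonal crossing a team labeled $0$ contains a cell of depth divisible by $d$, which the victim never takes. The same is true of a row of depth divisible by $d$.

For a row of depth $\equiv a\not\equiv0$, consider the first column to fill in a team labeled $a$. It filled while the team was active, so its cell in that row is not the victim's.

Finally, the forbidden residue of a column changes at most once. The victim's vertical runs therefore have length at most $2d-2<k$. ∎

### 3.2 The doomed seat

Exactly one seat has $n\mid r$, and for it no such $d$ exists. We frame this seat using two devices that will be needed again.

The first is the $n$-player form of the take-even strategy of [6], a relative of Allis's claimeven rule [1]. In each column choose a height congruent to $h$ modulo $n$. Cells up to that height form the *ground*, and the rest form the *attic*. Cut the attic into vertical *blocks* of $n$ cells. The coalition never starts a block, and whenever the victim starts one, the members complete it.

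A block uses up a whole round, so play in the ground proceeds as if the attic were absent. In particular, the victim moves when the number of empty ground cells is $\equiv r\pmod n$. An attic cell of depth $\equiv -i \pmod n$ can go only to member $i$, where $i=0$ stands for the victim. We call that player the *owner* of the row. Adjacent rows have different owners, and the lowest attic cell of each column can go only to the victim. Consequently:

> (★) If a member has $k$ in a line entirely in the attic, then that line is horizontal, and the victim has already connected $k$ beneath it.

The second device is a *queue*: a list of ground cells in which each cell comes after the empty cells beneath it. In a *queue move*, a member takes the first empty cell of the list. Any other ground move by a member is a *diversion*.

Between two ground moves by one member, each of the other $n-2$ members moves in the ground. Hence two queue cells taken by the same member, with no diversion in between, are at least $n-1$ places apart in the list.

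We list a rectangle with $b\le n$ rows in the following *strip order*. If $b\le3$, its strips are its rows. If $b\ge4$, cut it from the top into strips of two rows, possibly leaving a one-row strip at the bottom. List the strips from the bottom up. List each strip column by column, lower cell first. The top strip runs from left to right, and all others run from right to left.

**Lemma 1.** *Let $n\ge3$, and let a rectangle with $b\le n$ rows be queued in strip order. Suppose that no diversion occurs until all strips but the top one are full, and that any two diversions are separated by at least six queue moves. Then no member gets four in a line inside the rectangle.*

*Proof.* Horizontal neighbors are one place apart in the queue, or two places apart with $n\ge b\ge4$. Either distance is less than $n-1$, so one member can take both only if a diversion intervenes. The ends of a horizontal four are at most six places apart, which leaves room for only one diversion. This excludes horizontal fours.

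Other fours require $b\ge4$. Any four consecutive rows contain a two-row strip other than the top one. Neighboring cells of that strip are at most three places apart, which settles $n\ge5$.

There remains $n=b=4$. Consecutive queue cells cannot go to one member, since that would require two diversions in succession. Vertical neighbors in a strip are consecutive. So are neighbors on a rising diagonal in the lower strip, and neighbors on a falling diagonal in the upper strip. Every nonhorizontal four contains one of these pairs. ∎

**Theorem 2.** *Let $n\ge3$, $h\ge n$ and $4\le k\le w$. The seat with $n\mid r$ can be framed.*

*Proof.* Let the ground be the bottom $b$ rows, where $b$ is the remainder of $h$ modulo $n$. Queue it in strip order and use no diversions. When a member needs a ground move, the number of empty ground cells is not divisible by $n$, so a move exists.

No member connects $k$ in the ground, by Lemma 1. A line meeting both ground and attic passes through row $b+1$, which belongs to the victim. Together with (★), this shows that no member loses. The board cannot fill unless the victim takes all of row $b+1$, so he loses. ∎

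On the standard $7\times6$ board with $k=4$, this frames the first player when $n$ is $3$ or $6$, and the third player when $n$ is $4$ or $5$.

### 3.3 The calling game

To frame other seats, the coalition will refuse to play in a chosen set of cells until the victim must enter it. We isolate this tactic as a game between the victim and a player called Caller.

The *calling game modulo $q$* is played on a rectangle. Caller keeps a *reserve*, consisting of a possibly empty top segment of each column. At first every cell is reserved. At any time she may *release* cells, shrinking the reserve to another set of this form. Whenever the size of the reserve is not divisible by $q$, she may also *call*. The victim must then take the lowest reserved cell of some column, and that cell leaves the reserve. Caller *forces $k$* if she can make him take $k$ cells in a line.

**Lemma 2.** *For every $q\ge2$, Caller forces $2q-2$ modulo $q$ on a single row of $q^2-1$ cells.*

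*Proof.* Caller plays in stages, each starting with a reserve of size $\equiv-1\pmod q$. In a stage she calls $q-1$ times and then releases the leftmost reserved cell. Let $I$ be the interval to the right of all released cells. Each cell of $I$ is either reserved or the victim's.

Suppose that, just before a release, $I$ begins with $q-1$ of the victim's cells. Caller then instead keeps only the leftmost $q-1$ reserved cells, and wins by calling $q-1$ times.

If this never happens, each stage adds $q-1$ of the victim's cells to $I$ and removes at most $q-2$. After $q-1$ stages, $I$ contains exactly $q-1$ reserved cells and at least $q-1$ of the victim's cells. Another $q-1$ calls give him all of $I$. ∎

For $q=2$ and $q=3$, Caller can do better on a tall board. The victim cannot keep playing in columns that she leaves alone, because he would connect vertically. This lets her make him climb one column at a time.

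**Lemma 3.** *On a sufficiently tall rectangle of width $11$, Caller forces $4$ modulo $2$ and forces $5$ modulo $3$.*

*Proof.* To *run* a column, Caller repeats the following step until that column has no reserved cell. If $q$ divides the size of the reserve, she releases the column's lowest reserved cell. Otherwise she calls.

A reply in another column is a *stray*. Strays stack up from the bottom of columns not yet run. So unless the victim has already lost, there are at most $44$ strays in total, all in the bottom four rows.

Divide the higher rows into *bands* of seven rows. Suppose a run crosses a band without an intervening stray. The number of reserved cells outside the running column is then constant. Within that band, the victim takes exactly those cells of the column whose depth avoids one residue modulo $q$. Call this residue the column's *phase*.

After each run, Caller abandons the bands interrupted by strays. Among the others, she keeps those with the most common phase. She will make at most eight runs, so if she starts with $45\cdot3^8$ bands, at least one survives. We may therefore treat each run column as having a single phase, known to Caller before her next run. All lines below are taken inside surviving bands. Seven rows suffice to place five cells with any slope and any starting depth modulo $q$.

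Caller has two ways to finish.

* **Single finish.** A line of the required length lacks only one cell, which lies in an unrun column at a depth not divisible by $q$. Caller keeps only that cell and those above it, and calls.
* **Triple finish** ($q=2$). Among five consecutive cells on a line, both ends and one other cell lie in unrun columns at odd depth, and the victim holds the other two. Caller keeps only these three cells and those above them, an odd total, and calls. Every reply leaves a single finish.

*Case $q=2$.* The victim holds the odd depths in a column of phase $0$, and the even depths in a column of phase $1$. Number the columns $-2,\dots,8$, and run columns $0$ and $6$.

If their phases agree, run columns $2$ and $4$. The phases of $0,2,4,6$ cannot alternate, so some columns $x$ and $x+2$ among them agree. There is then a triple finish in columns $x-1,\dots,x+3$. It lies along a row if the common phase is $0$, and along a diagonal if it is $1$.

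If their phases differ, run column $3$. After reflecting the rectangle if necessary, some column $x\in\{0,3\}$ has phase $0$ while column $x+3$ has phase $1$. Run column $x+1$. If its phase is $1$, a diagonal through columns $x,\dots,x+3$ gives a single finish in column $x+2$. If its phase is $0$, a row through columns $x-2,\dots,x+2$ gives a triple finish.

*Case $q=3$.* We claim that any four adjacent run columns contain four of the victim's cells in a line. Let their phases be $a_x$, and consider the residues $a_x-\sigma x$ for a slope $\sigma\in\{-1,0,1\}$. Five pairs of these columns are at distance $1$ or $2$, and each such pair has equal residues for exactly one slope. Some slope therefore produces two equalities, so that its four residues miss some value $c$ modulo $3$. A line of that slope with depths $\equiv c+\sigma x$ proves the claim.

Number the columns from $1$ and run the first four. For $x=5,6,7,8$ in turn, extend such a line from the four preceding columns into column $x$. If the new cell has depth $\not\equiv0$, Caller has a single finish. Otherwise she runs column $x$, and the victim connects five unless its phase is $0$. If he survives all four steps, columns $5$ to $8$ all have phase $0$. A row of depth $\equiv1$ then gives a single finish in column $9$. ∎

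Thus, for every prime $q$, Caller forces $\max(q+2,\,2q-2)$ modulo $q$ on some rectangle.

### 3.4 Many copies of the calling game

Return to the real board, divided into ground and attic. Let $U$ be a nonempty set of empty cells consisting of top segments of ground columns, with $|U|\equiv r\pmod n$. When a member needs a ground move, the number of empty ground cells is $\not\equiv r$, so a move outside $U$ exists. If the coalition stays outside $U$, the victim must eventually enter it, at the lowest cell of $U$ in some column. This amounts to a call.

The coalition can thus call at only one residue modulo $n$, whereas Caller uses many residues. We close this gap by playing many copies at once and discarding a few before each call, as in the box game [2].

For each prime $q\mid n$, fix a rectangle on which Caller forces $k$ modulo $q$, and call it a *$q$-gadget*. Place $M$ copies of each gadget against the top of the ground, in disjoint sets of columns. Also set aside $M$ further ground columns of height at least $k$, called *wells*. Their purpose will appear in the next subsection.

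The *reserve strategy* makes an *update* at the start of the game and after each move by the victim in $U$:

1. In each surviving gadget, follow Caller's strategy up to her next call. In each surviving well, reserve all empty cells.
2. Discard at least one well, and possibly some gadgets, by releasing all their cells. Do this so that the union $U$ of the remaining reserves is nonempty and has size $\equiv r\pmod n$.

Between updates, the coalition plays outside $U$.

**Lemma 4.** *Let $n\ge2$. For a suitable $M$, depending only on $n$, $k$ and the gadgets, the reserve strategy can be continued under the relaxed rule until the victim connects $k$. The same holds if the wells are omitted.*

*Proof.* After step 1, the reserve of a $q$-gadget has size not divisible by $q$. We first show that, given $n$ available gadgets for each $q$, discarding at most $n-1$ of them can change $|U|$ by any residue modulo $n$.

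Choose gadgets one at a time, and let $S\subseteq\mathbb Z_n$ be the set of subset sums of their reserve sizes. If $S\ne\mathbb Z_n$, the translations preserving $S$ form a proper subgroup, which lies in $q\mathbb Z_n$ for some prime $q\mid n$. Choosing a $q$-gadget next then enlarges $S$. Since initially $S=\{0\}$, at most $n-1$ choices are needed.

Regard the $q$-gadgets as a *family* for each $q$, and the wells as one more family. Let $F$ be the number of families. Choose $L$ so that the victim has connected $k$ by the time he has answered $L$ calls in any one copy. For a well, $k$ calls suffice.

Play in *epochs*. An epoch starts with $(nFL+2)m$ copies in each family, where $m\ge n$. A copy is *touched* once the victim answers a call in it during the epoch. Before each call, discard one untouched well and at most $n-1$ untouched gadgets. The epoch ends when some family has $m$ touched copies. This takes at most $FLm$ calls, so every family retains at least $m\ge n$ untouched copies throughout. The required discards are therefore possible.

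At the end of the epoch, keep those $m$ touched copies and any $m$ copies of each other family. Discard the rest.

For each family, consider the least number of calls answered in any of its surviving copies. The sum of these minima rises in every epoch, so the victim connects $k$ within $FL$ epochs. It suffices to take $M=n(nFL+2)^{FL}$. ∎

### 3.5 Framing an arbitrary seat

The coalition must still fill all the released cells without losing. We assign these cells to members in a pattern containing no four in a line. While waiting for the right member's turn, the others need harmless moves. A long, low rectangle supplies these moves at first, and the discarded wells supply them afterward.

**Theorem 3.** *Let $n\ge3$ have least prime factor $p$, and let $4\le k\le\max(p+2,\,2p-2)$. There is an $N$, depending only on $n$, such that every seat can be framed on every board with $w,h\ge N$.*

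*Proof.* Lemmas 2 and 3 provide a $q$-gadget for every prime $q\mid n$. Take $M$ from Lemma 4, and let $G$ be the total number of cells in all the gadget copies.

*The layout.* Let $b\in\{1,\dots,n\}$ be congruent to $h$ modulo $n$. Let $H$ be the least integer congruent to $h$ that exceeds $k+(2n+10)G$, and assume $h\ge H$. The ground has height $H$ in columns $1,\dots,e$ and height $b$ in the remaining columns.

Choose $e$ even and large enough that the gadgets and wells fit in columns $1,\dots,e-4$, with the wells at least four columns apart. Put $t=e+5$. The ground to the right of column $t$ is *the rectangle*.

```
row H  +------------------+
       | gadgets, wells   |        attic
row b  |                  +-------+-------------+
       |                  |       |  rectangle  |
       +------------------+-------+-------------+
column 1                  e       t             w
```

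The queue begins with the rectangle in strip order. The empty cells of each discarded well are appended from the bottom up.

*The assignment.* Every ground cell outside the rectangle and the wells is assigned to a member. By default, $(x,y)$ goes to member $1$ if $x+2y\equiv0$ or $1\pmod 4$, and to member $2$ otherwise. This pattern has three properties:

* (a) Any four consecutive cells on a line include two for each of these members.
* (b) For even $x$, diagonal neighbors in columns $x$ and $x+1$ go to different members.
* (c) For odd $x$, horizontal neighbors in columns $x$ and $x+1$ go to different members.

There are two exceptions to the default.

In column $e$ above row $b$, a cell in a row with owner $i$ goes to member $i+1$, or to member $1$ if $i=n-1$. Thus it never goes to the owner of its row.

If $b\ge4$, column $t$ is assigned from the bottom up once the rectangle's first column is full. Each cell goes to a member who holds none of its diagonal neighbors in the rectangle. From row $4$ upward, this member must also differ from the one assigned the cell below. These conditions exclude at most three members, and at most two if $b=4$. Since $n\ge b$, a choice exists.

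*The play.* The coalition completes attic blocks and follows the reserve strategy. Call an assigned cell *pending* if it is empty and outside $U$. Diversions are *enabled* once the queue is filled up to and including cell $(t+2,b)$.

After that, a member takes a playable pending cell assigned to them whenever one exists and the coalition's last six ground moves were queue moves. All other ground moves by members are queue moves.

*The queue does not run out.* If no cell is pending, the empty ground cell outside $U$ guaranteed in Section 3.4 lies in the queue. So consider a maximal period during which some cell is always pending.

Once diversions are enabled, some pending cell is filled in every $2n+10$ consecutive ground moves of this period. Indeed, those moves include at least $n+5$ by the coalition, enough for six queue moves followed by a turn for every member.

The first such period starts with the game. It ends within $(2n+10)tH$ ground moves after diversions are enabled. At the moment they are enabled, no member has played in row $b$ beyond column $t+2$. Unless the victim has already lost, at least $\lfloor (w-t-2)/k\rfloor$ cells there are empty. For large $w$, the rectangle therefore outlasts this period.

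Each later period begins at an update and involves only gadget cells, so it lasts at most $(2n+10)G$ ground moves. That update appends a well with more than $H-k$ empty cells, which outlasts the period.

*No member loses.* Suppose that a member completes a line of $k$ cells before the victim does. By (★), the line is not entirely in the attic.

Suppose it meets the attic. It then contains an attic cell next to a ground cell. That attic cell is not the lowest in its column, since a member holds it. Any such pair must therefore straddle the step, with the ground cell in column $e$ above row $b$ and the attic cell in column $e+1$.

The exception for column $e$ rules out a horizontal line. A diagonal cannot continue into column $e+2$, where it would meet an attic cell with a different owner. So the diagonal has cells in columns $e-2$ and $e-1$. These are ground cells, as the line passes between ground and attic only at the step. This contradicts (b).

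The line therefore lies in the ground. Consider four consecutive cells of it. By Lemma 1, they are not all in the rectangle. They are not in one well, because the same member can take consecutive queue cells only when a diversion intervenes, and diversions are six queue moves apart. They are not in one assigned column, since no such column has four consecutive cells assigned to one member.

Hence they occupy four consecutive columns. Suppose none of these is to the right of $t$. At most one is a well or one of the columns $e$ and $t$, so three of the cells follow the default. This contradicts (a).

Otherwise the four columns include $t$ and $t+1$, and all four cells lie in the bottom $b$ rows. A diagonal requires $b\ge4$, and is ruled out by the exception for column $t$. A horizontal four meets columns $t-2$ and $t-1$, or columns $t+1$ and $t+2$. The first case contradicts (c), since $t-2$ is odd. In the second, the two cells were filled before any diversion, so one member cannot hold both, as in Lemma 1.

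So no member loses, and by Lemma 4 the victim does. Since $k\le2n$, all the size requirements are bounded in terms of $n$. ∎

**Corollary 1.** *Let $n\ge3$ have least prime factor $p$.*

1. *For $k=4$, every seat can be framed on all sufficiently large boards.*
2. *For $k=5$, the same holds if and only if $n$ is odd.*
3. *For $k\ge p^2+p-1$, at least $n-n/p$ seats are safe on any given board.*
4. *For $k\ge n^2+n-1$, $w\ge k$ and $h\ge n$, exactly one seat can be framed, namely $s\equiv wh+1\pmod n$.*

*Proof.* As $s$ varies, $r$ takes each residue modulo $n$ once. Part 3 is Theorem 1 with $d=p$. Parts 1 and 2 follow from Theorem 3 and part 3. Part 4 combines Theorem 2 with Theorem 1 for $d=n$. ∎

### 3.6 Two special cases: two players and a single row

Under the relaxed rule, our tools give two more exact thresholds. The first concerns the winner of the two-player game in [6].

**Corollary 2.** *Let $n=2$, and let the victim be the player who would fill the last cell. Under the relaxed rule, he can be forced to connect four on all sufficiently large boards, but he can avoid connecting five on every board.*

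*Proof.* The first claim follows from Lemmas 3 and 4, with the whole board as ground. Since $r$ is odd, the second is Theorem 1 with $d=2$. ∎

The second extends the single-row theorem of [6] to any number of players. Its defensive half is the box strategy of [2].

**Corollary 3.** *Let $h=1$, and let $n\ge2$ have least prime factor $p$. Under the relaxed rule, every seat can be forced to connect $2p-2$ when $w$ is sufficiently large. Every seat can avoid connecting $2p-1$ for every $w$.*

*Proof.* The first claim follows from Lemma 2 and Lemma 4 without wells.

For the second, cut the row into boxes of $p$ consecutive cells, ignoring any remainder. A box is *live* while it contains no member's piece. The victim plays outside the live boxes whenever he can.

Suppose he must enter a live box when all live boxes are empty. The number of empty cells is then divisible by $p$, so $p\mid r$. While the box he entered stays live, the live boxes contain $-1$ empty cells modulo $p$, so on each of his turns there is an empty cell elsewhere. He therefore never holds two cells of a live box, and never fills a box. Any $2p-1$ consecutive cells contain a box. ∎

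## 4. Discussion and Conclusion

We asked which players in Misère Connect $k$ can be made to lose by the rest of the table. For $n\ge3$ on large boards, the answer is everyone when $k=4$, and exactly one player when $n^2+n-1\le k\le w$.

The familiar value $k=4$ turns out to be a boundary. On large boards, the winner of the two-player game depends on the opponent's having to avoid four as well. From five onward, he can protect himself without that help.

It is also notable that more opponents need not be more dangerous. On a large board with $101$ players, anyone can be framed in Misère Connect $200$. With $102$ players, half of the seats are safe in Misère Connect Five.

Our boards in Theorem 3 are enormous, and that theorem says nothing about the $7\times6$ game. The main question we leave open is the gap in Table 1. When $n$ is prime and $n\nmid r$, the largest $k$ for which the victim can be framed on large boards lies between $2n-2$ and $n^2+n-2$. Does it grow linearly in $n$?
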